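# Estimation of Gaussian optimal transport maps with arbitrary covariance structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the optimal transport map from $\mathcal N(0,A)$ to $\mathcal N(0,B)$, given $n$ source and $m$ target observations that are not paired. Existing rates require eigenvalues bounded away from zero and infinity, and more observations than dimensions. We remove both requirements. For every pair of covariances, in every dimension including infinite dimension, we determine the local minimax risk up to universal constants. It is a weighted sum of effective dimensions of $B^{1/2}AB^{1/2}$. The plug-in estimator attains it without tuning, provided it uses at most half as many target as source observations.

Three consequences follow. In dimension $p$ the worst-case risk is of order $\operatorname{tr}(B)\min\{1,p/(n\wedge m)\}$, whatever the condition numbers. The factor $p$ remains even when both covariances have bounded effective rank. For $L$-Lipschitz maps and $n\ge m$, the minimax risk is dimension-free and of order $L^2\sum_i\lambda_i(A)\min\{1,i/m\}$.

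## 1 Introduction

Many learning tasks call for a map that moves one distribution onto another with the least squared displacement. When the source is $\mathcal N(0,A)$ and the target is $\mathcal N(0,B)$, this map is linear (Olkin and Pukelsheim, 1982):

$$T=B^{1/2}\big(B^{1/2}AB^{1/2}\big)^{-1/2}B^{1/2}.\tag{1.1}$$

For $B=I$ it is the symmetric whitening $A^{-1/2}$ (Eldar and Oppenheim, 2003). The general map is used in domain adaptation (Flamary et al., 2019), style transfer (Mroueh, 2020) and the steering of language model representations (Singh et al., 2024). In practice $A$ and $B$ are unknown, and sample covariances are substituted into (1.1).

The accuracy of this plug-in estimator is known for well-conditioned covariances. Flamary et al. (2019) bound its squared error by a multiple of $r^2/(n\wedge m)$, where $r$ is the larger of the two effective ranks. They assume that all eigenvalues lie between two positive constants, which forces $r\asymp p$. The general theory of transport map estimation has similar requirements: its constants depend on the dimension and on the smoothness and curvature of the transport potential (Hütter and Rigollet, 2021; Divol et al., 2025).

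Learned features and functional data typically have rapidly decaying spectra, and their dimension may exceed the sample size. The map (1.1) can then be unbounded (Masarotto et al., 2019). It is also unstable. Take $A=\operatorname{diag}(1,\delta^4)$ and $B_\pm=w_\pm w_\pm^\top$ with $w_\pm=(\pm\delta,1)^\top$. As $\delta\to0$, the Wasserstein distance between the two targets tends to $0$, while the squared $L^2$ distance between the two maps tends to $4$.

Three questions have therefore, to our knowledge, remained open. Are eigenvalue conditions needed at all? Can effective ranks replace the dimension? What is the best accuracy attainable at a given pair $(A,B)$?

We answer all three through an explicit quantity $R_\nu(A,B)$, defined in (2.3). Theorem 1 shows that a plug-in estimator has risk at most $CR_{n\wedge m}(A,B)$ at every pair. Theorem 2 shows that no estimator improves on this by more than a constant factor on perturbations of any pair. Corollaries 1–3 give the resulting minimax rates.

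The proofs study the estimated square roots one row at a time. In suitable coordinates the risk is a weighted sum of row errors, and a row can be accurate even when the whole matrix is not. A single two-sided inequality for such a row, Lemma 1, drives both theorems.

## 2 Methodology

### 2.1 Notation and settings

The observations lie in a real separable Hilbert space $\mathcal H$ of dimension $p\le\infty$. We write $\|\cdot\|$ for the vector and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $M^*$ for the adjoint. Negative powers of a singular matrix are taken on its range. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

For a trace-class operator $M\succeq0$, let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be its eigenvalues. Its effective rank is $\operatorname{tr}(M)/\|M\|$. For $t,\nu>0$ put

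$$N_M(t)=\operatorname{tr}\big(M(M+t)^{-1}\big),\qquad \varphi_{M,\nu}(t)=\frac{N_M(t)}{\nu+N_M(t)}.$$

The function $N_M$ is the effective dimension used in ridge regression (Caponnetto and De Vito, 2007).

**Assumption 1.** The operators $A,B\succeq 0$ are trace class, $A$ is injective, and $B\neq0$. We observe independent vectors $X_1,\dots,X_n\sim\mathcal N(0,A)$ and $Y_1,\dots,Y_m\sim\mathcal N(0,B)$, with $n,m\ge16$.

An estimator is any measurable map $f:\mathcal H\to\mathcal H$ computed from the data. It may be nonlinear and randomized. Its loss is

$$\mathcal L(f;A,B)=\mathbb E_{x\sim\mathcal N(0,A)}\|f(x)-T_{A,B}\,x\|^2,$$

where $T=T_{A,B}$ is the optimal map.

### 2.2 Transport maps and canonical coordinates

Let $(u_i)_{i\in\mathcal I}$ be orthonormal eigenvectors of $B^{1/2}AB^{1/2}$ for its positive eigenvalues $s_1\ge s_2\ge\cdots$. Since $A$ is injective, they span the closure of the range of $B$. The vectors $g_i=B^{1/2}u_i$ therefore satisfy

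$$\sum_i g_ig_i^*=B,\qquad \langle g_i,Ag_j\rangle=s_i\mathbf 1\{i=j\},\qquad s_i>0.\tag{2.1}$$

We call a family satisfying (2.1) a *canonical system*. By polar decomposition, every canonical system arises from such an eigenbasis.

Under the source law, the coordinates $z_i(x)=s_i^{-1/2}\langle g_i,x\rangle$ are independent standard normal variables. The optimal map is

$$Tx=\sum_i z_i(x)\,g_i,\tag{2.2}$$

with convergence in $L^2$. Indeed, $Tx\sim\mathcal N(0,B)$ and $\mathbb E\langle x,Tx\rangle=\sum_i\sqrt{s_i}$, which is the maximum over all couplings (Gelbrich, 1990). In finite dimension (2.2) agrees with (1.1).

Put $S=\operatorname{diag}(s_i)$, $N=N_S$ and $b_i=\|g_i\|^2$, so that $\sum_ib_i=\operatorname{tr}B$. Our rate is

$$R_\nu(A,B)=\sum_i b_i\,\frac{N(s_i)}{\nu+N(s_i)},\qquad\text{where } N(s_i)=\sum_j\frac{s_j}{s_i+s_j}\ge\frac12 .\tag{2.3}$$

Neither $T$ nor $R_\nu$ depends on the choice of canonical system. Informally, coordinate $i$ carries target variance $b_i$ and takes about $N(s_i)$ observations to learn.

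### 2.3 The unbalanced plug-in estimator

The estimator takes inner products of $x$ with some of the target observations, whitens them, and uses the result as coefficients on those same observations.

> **Algorithm 1**
>
> *Step 1.* Set $k=\min\{m,\lfloor n/2\rfloor\}$. Let $\mathbf Y:\mathbb R^k\to\mathcal H$ have columns $Y_1/\sqrt k,\dots,Y_k/\sqrt k$.
>
> *Step 2.* Form the $k\times k$ matrix $\hat M=\frac1n\sum_{l=1}^n(\mathbf Y^*X_l)(\mathbf Y^*X_l)^\top$.
>
> *Step 3.* Return $\hat T=\mathbf Y\hat M^{-1/2}\mathbf Y^*$.

This is formula (1.1) evaluated at the sample covariances of all $n$ source observations and the first $k$ target observations.

**Remark 1.** Some imbalance is needed for this estimator. Suppose we took $k=m=n\le\operatorname{rank}B$, and let $M=\mathbf Y^*A\mathbf Y$. Then
$$\mathbb E_x\|\hat Tx\|^2\ge\lambda_k(\mathbf Y^*\mathbf Y)\operatorname{tr}(M\hat M^{-1}).$$
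Given $\mathbf Y$, the last factor is the trace of the inverse of a Wishart matrix with as many degrees of freedom as dimensions. Its mean is infinite, so the balanced plug-in estimator has infinite risk. Oversampling serves the same purpose in randomized linear algebra (Halko et al., 2011).

### 2.4 Related works

#### 2.4.1 Estimation of transport maps

The closest earlier result is that of Flamary et al. (2019). It allows sub-Gaussian data, which we do not. Under its eigenvalue assumption, (2.3) is of order $p\min\{1,p/\nu\}$, so their rate is sharp for well-conditioned Gaussians.

Kroshnin et al. (2021) differentiate (1.1) in their study of Bures–Wasserstein barycenters in finite dimension. Ponnoprat and Imaizumi (2025) obtain minimax rates in infinite dimension under smoothness conditions on the map. Jin et al. (2026) work in Gaussian spaces with paired observations. We assume neither regularity of the map nor pairing.

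#### 2.4.2 Perturbation of square roots

Relative perturbation bounds for square roots and polar factors (Mathias, 1997; Li, 1997) avoid condition numbers. They can be used to obtain an error of order $\|B\|p^2/(n\wedge m)$. However, they require the sample covariances to be multiplicatively close to the true ones, and hence $n\wedge m\gtrsim p$.

Row-wise perturbation analysis is well developed for eigenvectors (Cape et al., 2019). Our analysis of square roots starts from the Schur complement formula for a diagonal resolvent entry, a standard tool of random matrix theory (Bai and Silverstein, 2010). The lower bound uses an inverse Wishart prior in the dimension-free parametrization of Dawid (1981). Narayanan (2023) used inverse Wishart priors for lower bounds in private covariance estimation.

## 3 Theoretical properties

Throughout this section $\nu=n\wedge m$.

**Theorem 1.** *Under Assumption 1, the output of Algorithm 1 satisfies*

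$$\mathbb E\,\mathcal L(\hat T;A,B)\le C\,R_\nu(A,B).$$

No lower bound can hold at a single pair, since a constant estimator may be exactly right there. We therefore perturb the pair by an amount comparable to the sampling error.

For a $d\times d$ matrix $M\succ0$, write $M'\sim\mathrm{IW}_\nu(M)$ if $(M')^{-1}$ is Wishart with scale $(\nu M)^{-1}$ and $d+\nu+1$ degrees of freedom. Then $\mathbb EM'=M$. For each fixed $v\ne0$ and whatever the value of $d$,

$$\frac{v^\top M'v}{v^\top Mv}\sim\frac{\nu}{\chi^2_{\nu+2}}=1+O_P(\nu^{-1/2}).\tag{3.1}$$

Given $(A,B)$, choose a finite set $J\subset\mathcal I$ such that $S_J=\operatorname{diag}(s_i)_{i\in J}$ satisfies

$$\sum_{i\in J}b_i\,\varphi_{S_J,\nu}(s_i)\ge\tfrac12R_\nu(A,B).\tag{3.2}$$

This is possible by monotone convergence, and we take $J=\mathcal I$ when $\mathcal I$ is finite. Let $G$ have columns $(g_i)_{i\in J}$, put $\Gamma=GS_J^{-1/2}$, and draw $S'\sim\mathrm{IW}_\nu(S_J)$. Let $\Pi$ be the law of

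$$(A',B')=\begin{cases}\big(A,\;B+\Gamma(S'-S_J)\Gamma^*\big)&\text{if }m\le n,\\[2pt] \big(A+AGS_J^{-1}(S'-S_J)S_J^{-1}G^*A,\;B\big)&\text{if }n<m.\end{cases}\tag{3.3}$$

When $p<\infty$ and $B\succ0$, this simply means $B'\sim\mathrm{IW}_\nu(B)$ in the first case and $A'\sim\mathrm{IW}_\nu(A)$ in the second.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $(A,B)$ satisfy Assumption 1. For every estimator $f$, which may depend on $(A,B)$, and every set $\mathcal U$ with $\Pi(\mathcal U)\ge1-c_0$,*

$$\int_{\mathcal U}\mathbb E_{A',B'}\,\mathcal L(f;A',B')\,d\Pi\ \ge\ c_0\,R_\nu(A,B).\tag{3.4}$$

*Moreover,*

$$\int\big[R_\nu(A',B')+\mathcal L(T_{A,B};A',B')\big]\,d\Pi\ \le\ C\,R_\nu(A,B).\tag{3.5}$$

Let $\mathcal U(A,B)$ be the set of pairs of the form (3.3) for which the integrand in (3.5) is at most $(C/c_0)R_\nu(A,B)$. Markov's inequality gives $\Pi(\mathcal U(A,B))\ge1-c_0$. The two theorems thus yield the following.

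**Corollary 1.** *For every pair $(A,B)$ satisfying Assumption 1,*

$$\inf_f\sup_{(A',B')\in\mathcal U(A,B)}\mathbb E\,\mathcal L(f;A',B')\asymp R_\nu(A,B).$$

*Algorithm 1 attains this rate for all $(A,B)$ simultaneously.*

The next result answers the first two questions of the introduction.

**Corollary 2.** *For $p<\infty$,*

$$\inf_f\ \sup_{A\succ0,\ \operatorname{tr}B\le1}\mathbb E\,\mathcal L(f;A,B)\asymp\min\{1,p/\nu\}.$$

*The same holds if the supremum is restricted to pairs whose effective ranks are both at most a suitable universal constant.*

**Remark 2.** Ill-conditioning therefore does not raise the worst-case risk, despite the instability noted in Section 1. The reason is that sampling perturbs each variance in proportion to its size, whereas a Wasserstein ball allows large relative changes in directions of small variance. On the other hand, without eigenvalue conditions there is no vanishing risk bound in terms of $\nu$, $\operatorname{tr}B$ and the effective ranks alone.

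Dimension-free rates return once the map is bounded. No lower bound on the map is needed.

**Corollary 3.** *Let $p\le\infty$, $n\ge m$ and $L>0$. For every $A$ as in Assumption 1,*

$$\inf_f\ \sup_{B:\ T_{A,B}\preceq LI}\mathbb E\,\mathcal L(f;A,B)\asymp L^2\sum_i\lambda_i(A)\min\{1,i/m\}.$$

*Algorithm 1 attains this rate without knowing $A$ or $L$.*

Here $T_{A,B}\preceq LI$ means $\sum_is_i^{-1/2}g_ig_i^*\preceq LI$. If $p=\infty$ and $\lambda_i(A)=i^{-\beta}$, the rate in $m$ is $m^{1-\beta}$ for $1<\beta<2$, $m^{-1}\ln m$ for $\beta=2$, and $m^{-1}$ for $\beta>2$.

## 4 Examples

We evaluate (2.3) in three settings.

1. *Spiked covariances.* Let $A=B$ have $r\le p/2$ eigenvalues equal to $\lambda\ge1$ and the rest equal to $1$. Then $N(s_i)\asymp r+p/\lambda^2$ on the spikes and $N(s_i)\asymp p$ elsewhere. Hence $R_\nu\asymp r\lambda\min\{1,r/\nu\}+p\min\{1,p/\nu\}$.

2. *Unbounded maps.* Let $p=\infty$, $A=\operatorname{diag}(i^{-\beta_1})$ and $B=\operatorname{diag}(i^{-\beta_2})$, with $\beta_1,\beta_2>1$. Then $N(s_i)\asymp i$ and $R_\nu\asymp\sum_ii^{-\beta_2}\min\{1,i/\nu\}$. For $\beta_1>\beta_2>2$, the map is unbounded and is still estimated at rate $1/\nu$.

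3. *Equal spectra with different alignment.* Let $B=\operatorname{diag}(2^{-i})_{i\le p}$. If $A=B$, then $R_\nu\asymp1/\nu$. If $A$ has the same diagonal in reverse order, then all $s_i$ are equal and $R_\nu\asymp\min\{1,p/\nu\}$. Thus the two spectra do not determine the rate.

## 5 Extension to unknown means

Suppose the two laws have unknown means $\mu_1,\mu_2$, and $n,m\ge17$. The optimal map is now $x\mapsto\mu_2+T(x-\mu_1)$.

An orthogonal transformation of the samples produces the sample means $\bar X,\bar Y$ together with $n-1$ and $m-1$ centered observations, all independent. Run Algorithm 1 on the centered observations and return $x\mapsto\bar Y+\hat T(x-\bar X)$. The risk of this map is

$$\mathbb E\mathcal L(\hat T;A,B)+\frac{\operatorname{tr}B}{m}+\frac{\mathbb E\operatorname{tr}(\hat TA\hat T)}{n}.$$

We have $\operatorname{tr}(\hat TA\hat T)\le2\operatorname{tr}B+2\mathcal L(\hat T;A,B)$, and $\operatorname{tr}B\le(2\nu+1)R_\nu$ by (2.3). The risk is therefore again at most $CR_\nu(A,B)$.

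## 6 Discussion

The difficulty of estimating a Gaussian transport map is governed by the spectrum of $B^{1/2}AB^{1/2}$ and by how the target variance is spread over its eigenvectors. Formula (2.3) captures both, with no logarithmic loss.

We have not optimized the constants. Our proofs also use Gaussianity, in particular the invariance of the data under sign changes of canonical coordinates. Whether Theorem 1 holds for the linear map (1.1) under moment conditions alone is left open.

## 7 Proofs of Stated Results

### 7.1 Preliminary results

Write $N_{-i}(t)=\sum_{j\ne i}s_j/(s_j+t)$, so that $N_{-i}(s_i)=N(s_i)-\frac12$. Jensen's inequality, applied to the spectral measure of each basis vector, gives

$$N_M(t)\le\sum_j\frac{M_{jj}}{M_{jj}+t}.\tag{7.1}$$

In particular, if $M$ is random with $\mathbb EM_{jj}\le s_j$ for all $j$, then $\mathbb EN_M(t)\le\sum_js_j/(s_j+t)$. For $\alpha,x,t>0$ we also have

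$$\frac{\alpha x}{x+\alpha t},\ \frac{\alpha x}{\alpha x+t}\ \in\ \Big[(\alpha\wedge1)\frac{x}{x+t},\ (\alpha\vee1)\frac{x}{x+t}\Big].\tag{7.2}$$

We use two known facts.

**Fact 1.** *Let $W$ be the sample covariance of $n\ge16$ standard normal vectors in $\mathbb R^r$, with $r\le n/2$. Then $\mathbb E\|W^{-1}\|^4\le C$.*

For $r\ge2$, Chen and Dongarra (2005) give
$$\mathbb P(\|W^{-1}\|^{1/2}>t)\le\Big(\frac{en}{(n-r+1)t}\Big)^{n-r+1};$$
see also Halko et al. (2011, Proposition A.3). The right side is at most $(2e/t)^9$ for $t\ge2e$, and the fact follows by integration. The case $r=1$ follows from $r=2$ by interlacing.

**Fact 2** (Dawid, 1981; Muirhead, 1982, Chapter 3). *Let $M'\sim\mathrm{IW}_\nu(M)$.*

*(a) For invertible $Q$, $QM'Q^\top\sim\mathrm{IW}_\nu(QMQ^\top)$.*

*(b) Given $l$ independent draws $\xi_1,\dots,\xi_l\sim\mathcal N(0,M')$, the posterior law of $M'$ is $\mathrm{IW}_{\nu+l}\big((\nu M+\sum_j\xi_j\xi_j^\top)/(\nu+l)\big)$.*

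*(c) Suppose $M=\operatorname{diag}(s_j)$. Separating coordinate $i$, write*

$$M'=\begin{pmatrix}a&w^\top\\ w&D+ww^\top/a\end{pmatrix}.\tag{7.3}$$

*Then $a=s_i\alpha$ and $w=aD^{1/2}\gamma/\sqrt{\nu s_i}$, where $\alpha,\gamma,D$ are independent, with*
$$\alpha\sim\nu/\chi^2_{\nu+2},\qquad\gamma\sim\mathcal N(0,I),\qquad D\sim\mathrm{IW}_{\nu+1}\big(\tfrac{\nu}{\nu+1}\operatorname{diag}(s_j)_{j\ne i}\big).$$

The first lemma is deterministic. It describes one row of a square root up to constant factors.

**Lemma 1.** *Let $M\succeq0$ be bounded, and let $e$ be a unit vector with $a=e^\top Me>0$. Write $M$ in the block form (7.3) relative to $e$, with lower right block $M_-=D+ww^\top/a$. Put*

$$V(t)=\frac{w^\top(D+t)^{-1}w}{a},\qquad \theta=\frac{w^\top(M_-+a)^{-1}w}{a},\qquad h=e^\top M^{1/2}e.$$

*Then $\theta=V(a)/(1+V(a))$, and for $t>0$,*

$$(M+t)^{-1}e=\frac{1}{a+t+tV(t)}\begin{pmatrix}1+V(t)\\-(D+t)^{-1}w\end{pmatrix}.\tag{7.4}$$

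*Furthermore,*

$$\tfrac14a\theta\ \le\ a-h^2\ \le\ \|(M^{1/2}-\sqrt a)e\|^2\ \le\ 2a\theta.\tag{7.5}$$

*Proof.* The formula for $\theta$ is the Sherman–Morrison identity, and (7.4) is verified by multiplying by $M+t$. In particular $e^\top(M+a)^{-1}e=1/(a(2-\theta))$.

Let $\mu$ be the spectral measure of $M$ at $e$. It has mean $a$, so

$$K:=\int\frac{(x-a)^2}{x+a}\,d\mu=\int\Big(x-3a+\frac{4a^2}{x+a}\Big)d\mu=\frac{2a\theta}{2-\theta}\in[a\theta,2a\theta].$$

The first integrand lies between $(\sqrt x-\sqrt a)^2$ and twice that quantity. Hence $\|(M^{1/2}-\sqrt a)e\|^2\in[K/2,K]$.

This squared norm equals $2\sqrt a(\sqrt a-h)$. Since $0\le h\le\sqrt a$, the quantity $a-h^2=(\sqrt a+h)(\sqrt a-h)$ lies between one half of it and all of it. $\square$

Call a random symmetric matrix $\Delta$ *sign-invariant* if $O\Delta O$ has the same law as $\Delta$ for every diagonal matrix $O$ of signs. The mean of such a matrix is diagonal. Wishart and inverse Wishart matrices with diagonal mean are sign-invariant, and so are their spectral functions.

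**Lemma 2.** *Let $\Delta$ be sign-invariant and let $\Gamma$ be fixed. Then*

$$\mathbb E\|\Gamma\Delta\|_F^2=\sum_i\|\Gamma e_i\|^2\,\mathbb E\|\Delta e_i\|^2,$$

$$\mathbb E\|\Gamma\Delta\|_F^4\le3\Big(\sum_i\|\Gamma e_i\|^2\big(\mathbb E\|\Delta e_i\|^4\big)^{1/2}\Big)^2.$$

*The first identity also holds with a random weight $\kappa\ge0$ inside each expectation, provided $(O\Delta O,\kappa)$ has the same law as $(\Delta,\kappa)$.*

*Proof.* For $O=\operatorname{diag}(\epsilon_i)$ we have $\|\Gamma O\Delta O\|_F=\|\sum_i\epsilon_iv_i\|_F$, where $v_i=(\Gamma e_i)(\Delta e_i)^\top$. Average over independent uniform signs. The second moment of this norm is $\sum_i\|v_i\|_F^2$, and its fourth moment is at most $3(\sum_i\|v_i\|_F^2)^2$. Minkowski's inequality finishes the proof. $\square$

When $\mathcal I$ is infinite, we only need such identities as upper bounds. These follow by applying the identity to partial sums and using Fatou's lemma.

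**Lemma 3.** *Let $\hat S$ be the sample covariance of $k$ independent draws from $\mathcal N(0,S)$. Then*

$$\mathbb E\|(\hat S^{1/2}-S^{1/2})e_i\|^2\le10\,s_i\,\varphi_{S,k}(s_i).$$

*Proof.* Write $\hat S=FF^\top$, where $F$ has rows $\sqrt{s_j}\,\zeta_j^\top$ and the $\zeta_j\sim\mathcal N(0,I_k/k)$ are independent. Let $F_-$ be $F$ without row $i$.

Apply Lemma 1 at $e_i$. Here $a=s_i\|\zeta_i\|^2$ and $w=\sqrt a\,F_-u$, where $u=\zeta_i/\|\zeta_i\|$ is uniform on the sphere and independent of $(a,F_-)$. By (7.1),

$$\mathbb E[\theta\mid a]=\frac1k\,\mathbb E\big[N_{F_-F_-^\top}(a)\mid a\big]\le\frac{N_{-i}(a)}k.$$

The function $t\mapsto tN_{-i}(t)$ is concave and $\mathbb Ea=s_i$. Hence $\mathbb E[a\theta]\le s_iN_{-i}(s_i)/k$. Also $\mathbb E(\sqrt a-\sqrt{s_i})^2\le\operatorname{Var}(a)/s_i=2s_i/k$. By (7.5),

$$\mathbb E\|(\hat S^{1/2}-\sqrt{s_i})e_i\|^2\le4\,\mathbb E[a\theta]+2\,\mathbb E(\sqrt a-\sqrt{s_i})^2\le\frac{8s_iN(s_i)}k.$$

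Expanding the square shows that the left side is also at most $\mathbb Ea+s_i=2s_i$. Finally, $\min\{2,8x\}\le10x/(1+x)$ for $x\ge0$. $\square$

### 7.2 Proof of Theorem 1

By (2.1) we may write $\mathbf Y=\sum_ig_i\zeta_i^\top$, with $\zeta_i$, $F$ and $\hat S$ as in Lemma 3. Then $\mathbf Y^*x=F^\top z(x)$ and

$$M:=\mathbf Y^*A\mathbf Y=F^\top F=\sum_is_i\zeta_i\zeta_i^\top.$$

We compare both $T$ and $\hat T$ with $\tilde T=\mathbf YM^{-1/2}\mathbf Y^*$.

*Step 1: the error from the target sample.* Since $F(F^\top F)^{-1/2}F^\top=\hat S^{1/2}$,

$$\tilde Tx-Tx=\sum_is_i^{-1/2}\big\langle(\hat S^{1/2}-S^{1/2})e_i,\ z(x)\big\rangle\,g_i.$$

Lemma 2, with columns $s_i^{-1/2}g_i$, and Lemma 3 give

$$\mathbb E\|\tilde Tx-Tx\|^2\le\sum_i\frac{b_i}{s_i}\cdot10\,s_i\,\varphi_{S,k}(s_i)=10R_k(A,B).\tag{7.6}$$

*Step 2: the error from the source sample.* Condition on $\mathbf Y$. Since $A$ is injective, $\ker M=\ker\mathbf Y$. We may thus work on the range of $M$, whose dimension is at most $k\le n/2$. Let $(q_j,v_j)$ be the eigenpairs of $M$ on this range.

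The matrix $\hat M$ is the sample covariance of $n$ draws from $\mathcal N(0,M)$. Put

$$W=M^{-1/2}\hat MM^{-1/2},\qquad\kappa=1\vee\|W^{-1}\|,\qquad\Delta=\hat M^{1/2}-M^{1/2}.$$

We have $\hat M^{-1/2}-M^{-1/2}=-M^{-1/2}\Delta\hat M^{-1/2}$ and $\|\hat M^{-1/2}M^{1/2}\|^2\le\kappa$. Therefore

$$\mathbb E_x\|\hat Tx-\tilde Tx\|^2=\|\mathbf YM^{-1/2}\Delta\hat M^{-1/2}M^{1/2}\|_F^2\le\kappa\,\|\mathbf YM^{-1/2}\Delta\|_F^2.$$

Next, $\Delta v_j=(\hat M^{1/2}+\sqrt{q_j})^{-1}(\hat M-M)v_j$, and
$$(\hat M^{1/2}+\sqrt{q_j})^2\succeq\hat M+q_j\succeq(M+q_j)/\kappa.$$
In the basis $(v_j)$ this gives

$$\|\Delta v_j\|^2\le\kappa\,q_j\sum_l\frac{q_l}{q_l+q_j}\,(W-I)_{lj}^2.$$

Each entry of $W-I$ has fourth moment at most $C/n^2$. Fact 1 and the Cauchy–Schwarz inequality then give $\mathbb E[\kappa^2(W-I)_{lj}^2]\le C/n$. The weight $\kappa$ is unchanged by sign changes in this basis, so Lemma 2 yields

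$$\mathbb E\big[\|\hat Tx-\tilde Tx\|^2\mid\mathbf Y\big]\le\frac Cn\sum_j\|\mathbf Yv_j\|^2N_M(q_j)=\frac Cn\operatorname{tr}(\mathbf Y\Phi\mathbf Y^*),\tag{7.7}$$

where $\Phi=\sum_lq_l(M+q_l)^{-1}$ acts on $\mathbb R^k$.

*Step 3: averaging over the target sample.* The matrix $\Phi$ is unchanged when any $\zeta_i$ changes sign. The cross terms therefore vanish, and
$$\mathbb E\operatorname{tr}(\mathbf Y\Phi\mathbf Y^*)\le\sum_ib_i\,\mathbb E[\zeta_i^\top\Phi\zeta_i].$$

Fix $i$ and put $\alpha=\|\zeta_i\|^2$. We use in turn $M\succeq s_i\zeta_i\zeta_i^\top$, inequality (7.2), and (7.1) applied to $\hat S$, which has the same nonzero eigenvalues as $M$:

$$\zeta_i^\top\Phi\zeta_i\le\sum_l\frac{\alpha q_l}{q_l+\alpha s_i}\le(\alpha\vee1)N_M(s_i)\le(\alpha\vee1)\Big(1+\sum_{j\ne i}\frac{\hat S_{jj}}{\hat S_{jj}+s_i}\Big).$$

The last sum is independent of $\alpha$, so the expectation is at most $2(1+N_{-i}(s_i))\le4N(s_i)$. It is also at most $k$, because $\|\Phi\|\le k$. The mean of (7.7) is thus at most

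$$\frac Cn\sum_ib_i\min\{k,4N(s_i)\}\le CR_k(A,B).$$

Together with (7.6), this bounds the risk by $CR_k$. Since $k\ge\nu/3$, we have $R_k\le3R_\nu$. $\square$

### 7.3 Proof of Theorem 2

The main step is to show that, under an inverse Wishart law, a vector and its whitened version cannot be predicted accurately from each other.

**Lemma 4.** *Let $S=\operatorname{diag}(s_j)\succ0$ be a finite matrix, let $\nu\ge16$, and let $S'\sim\mathrm{IW}_\nu(S)$. Let $z\sim\mathcal N(0,I)$ be independent of $S'$, and put $\xi=S'^{1/2}z$. Then:*

*(i) $\mathbb E\|(S'^{1/2}-S^{1/2})e_i\|^4\le C\,s_i^2\,\varphi_{S,\nu}(s_i)^2$ for every $i$;*

*(ii) $\mathbb E\operatorname{Cov}(\xi\mid z)\succeq c\,S\,\varphi_{S,\nu}(S)$;*

*(iii) $\mathbb E\operatorname{Cov}(z\mid\xi)\succeq c\,\varphi_{S,\nu}(S)$.*

*By Fact 2(a), parts (ii) and (iii) also hold for non-diagonal $S$.*

*Proof.* The law of $(z,\xi)$ is invariant under simultaneous sign changes. The matrices in (ii) and (iii) are therefore diagonal, and it suffices to treat one index $i$.

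Put $s=s_i$ and $\rho=\min\{1,N_{-i}(s)/\nu\}$. Then
$$\varphi_{S,\nu}(s)\asymp\rho+1/\nu.$$

We use the notation of Fact 2(c) and Lemma 1 for $S'$ at $e_i$. For $\nu\ge16$, elementary properties of the chi-squared law give

$$\mathbb E\alpha^8\le C,\qquad\mathbb E(\alpha-1)^4\le\frac C{\nu^2},\qquad\mathbb P(\tfrac12\le\alpha\le2)\ge\tfrac12,$$

as well as $\operatorname{Var}\sqrt\alpha\ge c/\nu$ and $\operatorname{Var}\chi_{\nu+3}\ge c$.

*Size of $\theta$.* We claim that

$$\mathbb E[(1+\alpha^2)\theta^2]\le C\rho^2,\qquad\mathbb E\big[\theta\,\mathbf 1\{\tfrac12\le\alpha\le2\}\big]\ge c\rho.\tag{7.8}$$

In dimension one both sides vanish, so assume $\rho>0$. Let $q(t)=\gamma^\top D(D+t)^{-1}\gamma$, which is independent of $\alpha$. Then $V(t)=\alpha q(t)/\nu$, and (7.2) gives

$$(\alpha\wedge1)\,q(s)/\nu\le V(a)\le(\alpha\vee1)\,q(s)/\nu.\tag{7.9}$$

By (7.1), (7.2) and $D_{jj}\le S'_{jj}$,
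$$N_D(t)\le\sum_{j\ne i}\Big(1\vee\frac{S'_{jj}}{s_j}\Big)\frac{s_j}{s_j+t}.$$
Minkowski's inequality now gives

$$\mathbb Eq(t)^2\le3\,\mathbb EN_D(t)^2\le CN_{-i}(t)^2.\tag{7.10}$$

Since $\theta\le\min\{1,V(a)\}$, the first part of (7.8) follows.

For the second part, choose $t\ge s$ with $N_{-i}(t)=\nu\rho$. Put $\ell=\mathbb Eq(t)=\mathbb EN_D(t)$. By (7.1), $\ell\le\nu\rho\le\nu$.

To bound $\ell$ from below, decompose $D$ itself as in (7.3) at a coordinate $j$, with corresponding quantities $a_j$, $D_j$ and $V_j$. Formula (7.4) gives

$$\big[D(D+t)^{-1}\big]_{jj}=\Big(1+t\,\frac{1+V_j(t)}{a_j}\Big)^{-1}.$$

Since $0\oplus D_j\preceq D$, we have $N_{D_j}\le N_D$. Fact 2(c), applied to $D$, then gives

$$\mathbb E\,\frac{1+V_j(t)}{a_j}=\frac{\nu+3+\mathbb EN_{D_j}(t)}{\nu s_j}\le\frac{\nu+3+\ell}{\nu s_j}\le\frac3{s_j}.$$

Jensen's inequality and summation over $j$ yield $\ell\ge\sum_{j\ne i}s_j/(s_j+3t)\ge\nu\rho/3$. By the Cauchy–Schwarz inequality and (7.10),

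$$\mathbb E\frac{q(s)}{\nu+q(s)}\ge\mathbb E\frac{q(t)}{\nu+q(t)}\ge\frac{\ell^2}{\nu\ell+\mathbb Eq(t)^2}\ge c\rho.$$

When $\alpha\ge\frac12$, (7.9) gives $\theta\ge\frac12q(s)/(\nu+q(s))$. Independence of $\alpha$ and $q$ completes the proof of (7.8).

*Proof of (i).* By (7.5),
$$\|(S'^{1/2}-\sqrt s)e_i\|^2\le4s\alpha\theta+2s(\alpha-1)^2.$$
Square this inequality and apply (7.8).

*Proof of (ii).* Since $\mathbb ES'^{1/2}$ is diagonal, $\mathbb E\operatorname{Var}(\xi_i\mid z)=s-(\mathbb Eh)^2$. This is at least $\mathbb E(a-h^2)\ge\frac14\mathbb E[a\theta]\ge cs\rho$. Since $0\le h\le\sqrt a$, it is also at least $\operatorname{Var}\sqrt a\ge cs/\nu$. Averaging the two bounds proves (ii).

*Proof of (iii).* Put $\sigma^2=\mathbb E\operatorname{Var}(z_i\mid\xi)$. Conditioning on more information can only decrease this quantity.

Given $(a,D)$, rotate the coordinates other than $i$ so that $D=\operatorname{diag}(d_j)$. The vector $\gamma$ remains standard normal. Let $\mathcal G$ be generated by $a$, $D$ and all $|\gamma_j|$, and let $\epsilon_j=\operatorname{sign}\gamma_j$. Then $S'=OS_+O$, where $S_+$ is $\mathcal G$-measurable and $O=\operatorname{diag}(1,\epsilon)$.

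By (7.3), there are standard normal variables $\eta_0$ and $\eta_j$, independent of each other and of $S'$, such that

$$\xi_i=\sqrt a\,\eta_0,\qquad\tilde\xi_j:=\frac{\xi_j}{\sqrt{d_j}}=\epsilon_j\tau_j\eta_0+\eta_j,\qquad\text{where }\tau_j=|\gamma_j|\sqrt{\alpha/\nu}.$$

Given $(\mathcal G,\xi)$, the signs are therefore independent, and $\epsilon_j$ has variance $\operatorname{sech}^2(\tau_j\eta_0\tilde\xi_j)$. With $H=S_+^{-1/2}$ we have

$$z_i=H_{ii}\xi_i+\sum_{j\ne i}\epsilon_jH_{ij}\xi_j,\tag{7.11}$$

which is affine in the signs. Hence

$$\sigma^2\ge\mathbb E\sum_{j\ne i}H_{ij}^2d_j\,\tilde\xi_j^2\operatorname{sech}^2(\tau_j\eta_0\tilde\xi_j)\ge c\,\mathbb E\sum_{j\ne i}H_{ij}^2d_j\,\mathbf 1\{|\gamma_j|\le1,\ \alpha\le2\}.\tag{7.12}$$

For the last step, note that $\tau_j\le1$ on the indicated event. Restrict further to $|\eta_0|\le1$ and $2\le\eta_j\le3$, so that $1\le\tilde\xi_j\le4$.

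We next remove the restriction on $\gamma_j$. Insert (7.4) into the formula $M^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(M+t)^{-1}dt$. This gives $H_{ij}^2d_j=\gamma_j^2\omega_j$, where

$$\omega_j=\frac{a^2d_j^2}{\pi^2\nu s}\Big(\int_0^\infty\frac{t^{-1/2}\,dt}{(d_j+t)(a+t+tV(t))}\Big)^2.$$

Since $V(t)$ increases with $|\gamma_j|$, both $\omega_j$ and $\mathbf 1\{|\gamma_j|\le1\}$ are nonincreasing in $|\gamma_j|$. Fix all other variables, and apply Chebyshev's association inequality under the normal law reweighted by $\gamma_j^2$. We obtain

$$\mathbb E_{\gamma_j}\big[\gamma_j^2\omega_j\mathbf 1\{|\gamma_j|\le1\}\big]\ge c\,\mathbb E_{\gamma_j}[\gamma_j^2\omega_j].$$

Given $S'$, the pair $(z_i,\xi_i)$ is Gaussian with variances $1$ and $a$ and covariance $h$. By (7.11) and (7.5),

$$\sum_{j\ne i}H_{ij}^2d_j=\operatorname{Var}(z_i\mid S',\xi_i)=1-\frac{h^2}a\ge\frac\theta4.$$

Thus (7.12) and (7.8) give $\sigma^2\ge c\,\mathbb E[\theta\mathbf 1\{\alpha\le2\}]\ge c\rho$.

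It remains to obtain the term $1/\nu$. By Fact 2(b) and (3.1), the law of $a$ given $\xi$ is that of $(\nu s+\xi_i^2)/\chi^2_{\nu+3}$. Therefore

$$\mathbb E\operatorname{Var}(\eta_0\mid\xi)=\operatorname{Var}(\chi_{\nu+3})\;\mathbb E\frac{\alpha\eta_0^2}{\nu+\alpha\eta_0^2}\ge\frac c\nu.$$

Also $\mathbb E(z_i-\eta_0)^2=\mathbb E(2-2h/\sqrt a)\le2\,\mathbb E\theta\le C\rho$, by (7.5) and (7.8). It follows that

$$c/\nu\le2\sigma^2+2\,\mathbb E(z_i-\eta_0)^2\le2\sigma^2+C\rho\le C\sigma^2.$$

Hence $\sigma^2\ge c(\rho+1/\nu)$. $\square$

We now prove the theorem. Write $R=R_\nu(A,B)$, $T'=T_{A',B'}$ and $\varphi=\varphi_{S_J,\nu}$. Let $x$ be a fresh draw from $\mathcal N(0,A')$, and let $(v_l)$ be an eigenbasis of $S'$.

*Step 1: reduction to Lemma 4.*

Suppose first that $m\le n$. The vectors $\Gamma S'^{1/2}v_l$, together with $(g_i)_{i\notin J}$, form a canonical system for $(A,B')$. Put $z=\Gamma^*x$ and $\xi=S'^{1/2}z$. Here $z$ is observed, and
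$$T'x-Tx=\Gamma\xi-Gz.$$
Each target observation has the form $\Gamma\xi_l$ plus independent noise whose law does not depend on $S'$, with $\xi_l\sim\mathcal N(0,S')$.

Suppose instead that $n<m$. A draw from $\mathcal N(0,A')$ has the form $x=AGS_J^{-1}\xi+x_\perp$. Here $\xi=G^*x\sim\mathcal N(0,S')$, and $x_\perp$ is independent of $\xi$ with a law that does not depend on $S'$. The vectors $Gv_l$, together with $(g_i)_{i\notin J}$, form a canonical system for $(A',B)$. Put $z=S'^{-1/2}\xi$. Now $\xi$ is observed, and
$$T'x-Tx=Gz-\Gamma\xi.$$

In both cases $z$ is standard normal and independent of $S'$ and the data, and

$$\delta:=T'x-Tx=\pm\,\Gamma(S'^{1/2}-S_J^{1/2})z,\qquad\|\Gamma e_i\|^2=b_i/s_i.\tag{7.13}$$

The data depend on $S'$ only through $\nu$ draws $\xi_1,\dots,\xi_\nu\sim\mathcal N(0,S')$. Given these draws, $S'\sim\mathrm{IW}_{2\nu}(\bar S)$, where

$$\bar S=\frac12\Big(S_J+\frac1\nu\sum_l\xi_l\xi_l^\top\Big)\succeq\frac12S_J.$$

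In particular $N_{\bar S}\ge N_{S_J}/2$, and hence $\varphi_{\bar S,2\nu}\ge\varphi/4$ pointwise.

*Step 2: the Bayes risk.* Let $\mathcal B$ be the smallest mean squared error for predicting $\delta$ from $x$ and the data.

If $m\le n$, Lemma 4(ii) applied to the posterior gives $\mathcal B\ge c\,\mathbb E\operatorname{tr}(\Gamma\psi(\bar S)\Gamma^*)$, where $\psi(t)=t\varphi(t)$. The representation

$$\psi(M)=\Big[M^{-1}+\nu\Big(\sum_{j\in J}(M^{-1}+s_j^{-1})^{-1}\Big)^{-1}\Big]^{-1}$$

shows that $\psi$ is operator monotone. Therefore $\psi(\bar S)\succeq\psi(S_J/2)\succeq\psi(S_J)/2$.

If $n<m$, Lemma 4(iii) gives $\mathcal B\ge c\,\mathbb E\operatorname{tr}(G\varphi(\bar S)G^*)$. The function $1/N_{S_J}$ is a multiple of a harmonic mean of positive affine functions, so it is concave. Hence $\varphi=(1+\nu/N_{S_J})^{-1}$ is convex. The matrix $\bar S$ is sign-invariant with mean $S_J$. Thus $\mathbb E\varphi(\bar S)$ is diagonal, and by Jensen's inequality its $i$th diagonal entry is at least $\varphi(s_i)$.

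In both cases (3.2) yields

$$\mathcal B\ge c\sum_{i\in J}b_i\varphi(s_i)\ge c_1R\tag{7.14}$$

for a universal constant $c_1>0$.

*Step 3: moments under the prior.* For any fixed operator $Q$ we have $\mathbb E\|Qz\|^4\le3\|Q\|_F^4$. Together with (7.13), Lemma 2 and Lemma 4(i), this gives

$$\mathbb E\|\delta\|^4\le C_1R^2\tag{7.15}$$

for a universal constant $C_1$. Since $\int\mathcal L(T;A',B')\,d\Pi=\mathbb E\|\delta\|^2$, this bounds the second term in (3.5).

For the first term, let $\varphi'=\varphi_{S'\oplus S_{\mathcal I\setminus J},\,\nu}$. By (7.1) and Jensen's inequality, $\mathbb E\varphi'(t)\le\varphi_{S,\nu}(t)$. The indices outside $J$ thus contribute at most $R$ to $\mathbb ER_\nu(A',B')$.

The remaining contribution is $\operatorname{tr}(\Gamma S'\varphi'(S')\Gamma^*)$ if $m\le n$, and $\operatorname{tr}(G\varphi'(S')G^*)$ otherwise. Let $\mu_i$ be the spectral measure of $S'$ at $e_i$. By sign-invariance, the mean of either expression is at most

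$$\sum_{i\in J}\frac{b_i}{s_i}\,\mathbb E\int(t\vee s_i)\,\varphi'(t)\,d\mu_i(t).$$

The function $\varphi'$ is decreasing and at most $1$. Considering $t\in[s_i/4,4s_i]$ and its complement separately gives

$$(t\vee s_i)\,\varphi'(t)\le4s_i\,\varphi'(s_i/4)+4(\sqrt t-\sqrt{s_i})^2.$$

Now use $\varphi_{S,\nu}(s_i/4)\le4\varphi_{S,\nu}(s_i)$ and Lemma 4(i). The sum is at most $CR$, which proves (3.5).

*Step 4: restriction to $\mathcal U$.* Let $\bar f$ be the projection of $f(x)-Tx$ onto the centered ball of radius $\tau\sqrt R$.

If $\delta$ lies in this ball, then $\|\bar f-\delta\|\le\min\{\|f(x)-T'x\|,\,2\tau\sqrt R\}$. Otherwise $\|\bar f-\delta\|^2\le4\|\delta\|^2\le4\|\delta\|^4/(\tau^2R)$. By (7.14) and (7.15),

$$c_1R\le\mathbb E\|\bar f-\delta\|^2\le\mathbb E\big[\mathbf 1_{\mathcal U}\|f(x)-T'x\|^2\big]+4\tau^2R\,\Pi(\mathcal U^c)+\frac{4C_1R}{\tau^2}.$$

Take $\tau^2=16C_1/c_1$ and $c_0=\min\{1/2,\ c_1/2,\ c_1/(16\tau^2)\}$. The last two terms then sum to at most $c_1R/2$, and (3.4) follows. $\square$

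### 7.4 Proof of Corollary 2

Since $N(s_i)\le p$, we have $R_\nu\le\operatorname{tr}(B)\min\{1,p/\nu\}$. Theorem 1 gives the upper bound.

For the lower bound, let $K=5/c_0$, $B=K^{-1}\operatorname{diag}(2^{-i})_{i\le p}$ and $A=B^{-1}$. Both matrices have effective rank at most $2$. All $s_i$ equal $1$, so
$$R_\nu=\operatorname{tr}(B)\,\frac{p}{2\nu+p}\ge c\min\{1,p/\nu\}.$$

Let $M\in\{A,B\}$ be the matrix that $\Pi$ perturbs, so that $M'\sim\mathrm{IW}_\nu(M)$. Let $\mathcal U$ be the event that $\operatorname{tr}M'\le K\operatorname{tr}M$ and $\|M'\|\ge\|M\|/K$.

Apply Markov's inequality to the trace, and to the chi-squared variable in (3.1) at a top eigenvector of $M$. This gives $\Pi(\mathcal U^c)\le3/K\le c_0$. On $\mathcal U$ we have $\operatorname{tr}B'\le1$, and both effective ranks are at most $2K^2$. The result follows from (3.4). $\square$

### 7.5 Proof of Corollary 3

Write $\lambda_i=\lambda_i(A)$.

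*Upper bound.* The condition $T\preceq LI$ gives $b_i\le L\sqrt{s_i}$. The vectors $A^{1/2}g_i/\sqrt{s_i}$ are orthonormal eigenvectors of $A^{1/2}TA^{1/2}$, with eigenvalues $\sqrt{s_i}$. Since $A^{1/2}TA^{1/2}\preceq LA$, we also have $\sqrt{s_i}\le L\lambda_i$.

Next, $N(s_i)\le i+\sum_{j>i}s_j/s_i$, and so
$$\sqrt{s_i}\,N(s_i)\le i\sqrt{s_i}+\sum_{j>i}\sqrt{s_j}.$$
Use this for $i\le m$, and use $\varphi_{S,m}\le1$ for $i>m$. We obtain

$$R_m\le2L\sum_i\sqrt{s_i}\min\{1,i/m\}\le2L^2\sum_i\lambda_i\min\{1,i/m\}.$$

Theorem 1 gives the upper bound.

*Lower bound.* Divide the ordered eigenvectors of $A$ into consecutive blocks of size $m$; the last block may be shorter. Let $A_r$ be the restriction of $A$ to block $r$. Put $B_r=L^2A_r/K$ and draw $B_r'\sim\mathrm{IW}_m(B_r)$.

Each block has dimension at most $m$. By Fact 1, a sufficiently large universal $K$ ensures that the event $\mathcal U_r=\{B_r'\preceq L^2A_r\}$ has probability at least $1-c_0$.

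Draw the $B'_r$ independently, each conditioned on $\mathcal U_r$, and let $B'=\bigoplus_rB'_r$. The optimal map is block diagonal. By operator monotonicity of the square root, its blocks satisfy

$$T'_r=A_r^{-1/2}\big(A_r^{1/2}B_r'A_r^{1/2}\big)^{1/2}A_r^{-1/2}\preceq LI.$$

The loss is a sum over blocks. For block $r$, the parameters, observations and test coordinates of the other blocks act as independent randomization. Theorem 2 therefore bounds the Bayes risk from below by $c_0\sum_rR_m(A_r,B_r)$.

The $j$th coordinate of a block has effective dimension at least $j/2$ within that block. Hence

$$R_m(A_r,B_r)\ge\frac{L^2}{3K}\Lambda_r,\qquad\text{where }\Lambda_r=\sum_j\lambda_{(r-1)m+j}\,\frac jm.$$

Finally, $\Lambda_1=\sum_{i\le m}\lambda_i\,i/m$, and for $r\ge2$ we have $\operatorname{tr}A_r\le m\lambda_{(r-1)m}\le2\Lambda_{r-1}$. Thus $\sum_i\lambda_i\min\{1,i/m\}\le3\sum_r\Lambda_r$, which completes the proof. $\square$
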